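# A Short Proof of Stable Blind Deconvolution on Graphs with Resampled Fourier Rows

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $S$-sparse signal $\mathbf x$ on a graph with $N$ nodes passes through an unknown graph filter with $L$ coefficients $\mathbf h'$, and the output is observed with noise of norm at most $\eta$. Du stated a probabilistic error bound for recovering $\mathbf x\mathbf h'^\top$ by entrywise $l_1$ minimization. It assumes a normal graph-shift operator with distinct eigenvalues, independent uniform resampling of the rows of the graph Fourier matrix, and a balanced partition of the observations. We prove that theorem, with its stated constants, from one scalar Chernoff estimate and one deterministic inequality. No matrix concentration inequality, golfing scheme or partition is used. In the same resampling model, we obtain the smaller error bound $24\sqrt{LS}\,\eta$ for all $S$-sparse inputs simultaneously, with probability at least $1-4N^2L^2e^{-1/(50LS\rho)}$, where $\rho$ is the product of the two coherence parameters in Du's theorem. Like that theorem, our guarantee is informative only when $N$ is at least quadratic in $LS$.**

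Keywords: graph deconvolution, sparsity, lifting method, cumulative coherence, Chernoff bound

## I. Introduction

Diffusion on a network is often modeled by a *graph filter*, that is, a polynomial in a matrix supported on the edges of the network. *Blind deconvolution* asks for both the filter and its input when only the output is known. The output is linear in the outer product of the two unknowns [2], and this product is sparse when the input is. One can therefore look for it by $l_1$ minimization.

Ling and Strohmer [3] analyzed this method, called SparseLift, for Gaussian and random Fourier measurements. Segarra, Mateos, Marques and Ribeiro [4] carried the analysis to graphs without noise, in a model where the rows of the graph Fourier matrix are resampled at random. Du [1, Theorem 2] gave an explicit guarantee for that model with noise, and this is the theorem we prove.

The argument in [1] follows [3], [4]. It partitions the observations, applies a matrix Bernstein-type inequality on the blocks, and builds an inexact dual certificate by the golfing scheme [5]. It then checks the five hypotheses of a recovery criterion [6, Theorem 4.33]. Flinth [7] avoids golfing for mixed-norm minimization with Gaussian measurements, but still uses matrix concentration and a dual certificate. We know of no other proof of Du's theorem.

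Our proof has three short steps.

1. A scalar Chernoff estimate shows that each column of the Gram matrix is within $2/5$ of the corresponding column of the identity, in $l_1$ norm on the support.
2. Pairing the recovery error with its own sign vector turns this into an error bound.
3. The hypotheses of Du's theorem make the failure probability in the first step smaller than the one claimed there.

The tools are classical. The condition in the first step is a form of Tropp's cumulative coherence [8]; see [9] for stable recovery under such conditions. The second step is the argument of Juditsky and Nemirovski [10, Theorems 3 and 4], adapted to complex matrices and row supports. Controlling a random Gram matrix entry by entry appears in [11], [12], and summing variances over the support appears in [13, Lemma 2.5]. Our contribution is to observe that these tools suffice for Du's theorem, provided each Gram entry is given a threshold that depends on its own second moment. The proofs below use no result from these papers.

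Section II sets up the problem and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathrm i$ for the imaginary unit. The symbols $(\cdot)^\top$, $(\cdot)^H$ and $\operatorname{vec}(\cdot)$ denote transpose, conjugate transpose and vectorization. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. For a vector $\mathbf d$ and an index set $K$, the vector $\mathbf d_K$ agrees with $\mathbf d$ on $K$ and vanishes elsewhere. Throughout, $1\le L,S\le N$.

### B. The Graph Model

Let $\mathbf S=\mathbf V\boldsymbol\Lambda\mathbf V^H$ be a normal graph-shift operator on $N$ nodes, with $\mathbf V$ unitary. A filter $\mathbf h\in\mathbb R^L$ sends an input $\mathbf x$ to $\mathbf y=\sum_{l=1}^L h_l\mathbf S^{l-1}\mathbf x$. With $\mathbf U=\sqrt N\,\mathbf V^H$ and $\Psi_{il}=\Lambda_{ii}^{l-1}$, this reads $\mathbf U\mathbf y=\operatorname{diag}(\boldsymbol\Psi\mathbf h)\mathbf U\mathbf x$.

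If the eigenvalues are distinct, the Vandermonde matrix $\boldsymbol\Psi$ has rank $L$. Its singular value decomposition then gives $\boldsymbol\Psi\mathbf h=\mathbf P\mathbf h'$, where $\mathbf h\mapsto\mathbf h'$ is invertible and $\mathbf P\in\mathbb C^{N\times L}$ has orthonormal columns. All that we use about the graph is

$$\mathbf U^H\mathbf U=N\mathbf I_N,\qquad \mathbf P^H\mathbf P=\mathbf I_L. \tag{1}$$

### C. Optimization Problem with Noise

As in [1], [4], the analysis replaces $\mathbf U$ by a matrix $\widetilde{\mathbf U}$ whose $N$ rows are drawn independently and uniformly, with replacement, from the rows of $\mathbf U$. Define $\mathbf M\in\mathbb C^{N\times NL}$, with columns indexed by $[N]\times[L]$, by

$$M_{i,(j,l)}=\widetilde U_{ij}P_{il}.$$

Then $\mathbf M\operatorname{vec}(\mathbf x\mathbf h'^\top)=\operatorname{diag}(\mathbf P\mathbf h')\widetilde{\mathbf U}\mathbf x$. Given an observation $\hat{\mathbf y}$ and a noise level $\eta\ge0$, we solve

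$$\min_{\mathbf Z}\ \|\mathbf Z\|_1\qquad\text{s.t.}\qquad\|\hat{\mathbf y}-\mathbf M\operatorname{vec}(\mathbf Z)\|_2\le\eta. \tag{P}$$

This is Problem (P.7) of [1], written with the matrix $\widetilde{\mathbf U}$ that generates the data, as in the proofs there. The minimum may be taken over real or complex matrices, provided the true matrix is in the chosen class.

## III. Main Results

### A. Preliminary Definitions

The assumptions of [1] are as follows.

*Assumption 1:* The operator $\mathbf S$ is normal and has distinct eigenvalues, and $\mathbf U,\mathbf P$ are normalized as in (1).

*Assumption 2:* The observation is $\hat{\mathbf y}=\operatorname{diag}(\mathbf P\mathbf h')\widetilde{\mathbf U}\mathbf x+\mathbf w$, with $\widetilde{\mathbf U}$ as in Section II-C and $\|\mathbf w\|_2\le\eta$.

*Assumption 3:* The row indices $[N]$ split into $P$ sets $\Gamma_1,\dots,\Gamma_P$ of size $Q=N/P$ such that, in spectral norm,

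$$\Big\|\sum_{i\in\Gamma_p}\overline{\psi_i}\psi_i^\top-\frac QN\mathbf I_L\Big\|\le\frac Q{4N}\qquad(1\le p\le P),$$

where $\psi_i^\top$ is the $i$-th row of $\mathbf P$.

The *extended mutual coherence* of a matrix $\mathbf A$ is

$$\rho_{\mathbf A}(m)=\max_i\ \max_{|\Omega|=m}\ \sum_{j\in\Omega}|A_{ij}|^2 .$$

We abbreviate

$$k=LS,\qquad \rho=\rho_{\mathbf P}(L)\rho_{\mathbf U}(S),\qquad \boldsymbol\Delta=\mathbf M^H\mathbf M-\mathbf I_{NL}.$$

A *row support* is a set $K=\Omega\times[L]$ with $\Omega\subset[N]$ and $|\Omega|=S$, so that $|K|=k$. If $\mathbf x$ has at most $S$ non-zero entries, then $\mathbf x\mathbf h'^\top$ vanishes outside some row support.

### B. Theorems and Corollary

The theorem to be proved is the following.

**Theorem 1** ([1, Theorem 2]): *Let Assumptions 1, 2 and 3 hold, and let $\mathbf x$ be $S$-sparse. Put $h(u)=(1+u)\ln(1+u)-u$ and*

$$\gamma=\sqrt{2N(\ln(2LN)+1)+1},\qquad \tau=2\sqrt{\frac{3\ln(4\gamma\sqrt{2LS})}{2\ln2}},$$

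$$\alpha=8PL^2S^2\exp\left(-\frac{5}{4P\rho}\,h\Big(\frac1{5\sqrt{LS}}\Big)\right).$$

*Suppose that $\alpha\le1$ and $P\ge\log_2(4\sqrt{2LS}\,\gamma)$. Then, with probability at least $1-\alpha$, every solution $\hat{\mathbf Z}$ of* (P) *satisfies*

$$\|\hat{\mathbf Z}-\mathbf x\mathbf h'^\top\|_F\le\left(\frac{12(\sqrt6\,\gamma+\tau\sqrt{LS})}{\frac12-\frac1{2\sqrt2\,\gamma}}+2\sqrt6\right)\eta. \tag{2}$$

We deduce it from a stronger statement that does not need Assumption 3.

**Theorem 2:** *Let Assumption 1 hold, draw $\widetilde{\mathbf U}$ as in Section II-C, and put*

$$\beta=4N^2L^2\exp\Big(-\frac1{50LS\rho}\Big).$$

*With probability at least $1-\beta$, the following holds simultaneously for all $S$-sparse $\mathbf x$, all $\mathbf h'$, all $\eta\ge0$ and all $\hat{\mathbf y}$ as in Assumption 2. Every solution $\hat{\mathbf Z}$ of* (P) *satisfies*

$$\|\hat{\mathbf Z}-\mathbf x\mathbf h'^\top\|_F\le\|\hat{\mathbf Z}-\mathbf x\mathbf h'^\top\|_1\le24\sqrt{LS}\,\eta. \tag{3}$$

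**Corollary 1:** *In the setting of Theorem 2, let $\mu=N\rho/(LS)$ and $0<\varepsilon<1$. If*

$$N\ge50\,\mu L^2S^2\ln(4N^2L^2/\varepsilon),$$

*then the conclusion of Theorem 2 holds with probability at least $1-\varepsilon$.*

Averaging over rows in (1) gives $\rho_{\mathbf U}(S)\ge S$ and $\rho_{\mathbf P}(L)\ge L/N$, so $\mu\ge1$. Equality holds for the cyclic shift, where all entries of $\mathbf U$ and $\boldsymbol\Psi$ have modulus one and the columns of $\boldsymbol\Psi$ are orthogonal.

### C. Main Ingredients

*1) The rows of $\mathbf M$:* These rows are independent. By (1), we have $\mathbb E\big[\overline{\widetilde U_{ij}}\,\widetilde U_{ij'}\big]=\delta_{jj'}$ and $\sum_i\overline{P_{il}}P_{il'}=\delta_{ll'}$. Hence

$$\mathbb E\,\mathbf M^H\mathbf M=\mathbf I_{NL}. \tag{4}$$

Each row of $\widetilde{\mathbf U}$ is a row of $\mathbf U$. So for every $i$ and every row support $K=\Omega\times[L]$,

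$$\sum_{a\in K}|M_{ia}|^2=\sum_{j\in\Omega}|\widetilde U_{ij}|^2\sum_{l=1}^L|P_{il}|^2\le\rho. \tag{5}$$

Every column index belongs to some row support, so in particular $|M_{ia}|^2\le\rho$ for all $i$ and $a$.

*2) Two scalar inequalities:* We use

$$e^u\le1+u+u^2\quad(|u|\le1),\qquad h(u)\le u^2/2\quad(u\ge0). \tag{6}$$

The first follows from $\sum_{n\ge2}1/n!<1$. The second follows from $h(0)=h'(0)=0$ and $h''(u)=1/(1+u)\le1$.

## IV. Proof of the Main Results

### A. Entries of the Gram Matrix

**Lemma 1:** *With probability at least $1-\beta$,*

$$\sum_{a\in K}|\Delta_{ab}|\le\frac25\quad\text{for every row support }K\text{ and every }b\in[N]\times[L]. \tag{7}$$

*Proof:* Put $v_{ab}=\sum_i\mathbb E|M_{ia}M_{ib}|^2$. By (5) and then (4), every row support $K$ satisfies

$$\sum_{a\in K}v_{ab}\le\rho\sum_i\mathbb E|M_{ib}|^2=\rho. \tag{8}$$

Fix column indices $a,b$ and a number $\zeta\in\{\pm1\pm\mathrm i\}$. The real random variables

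$$X_i=\frac{\operatorname{Re}(\zeta\,\overline{M_{ia}}M_{ib})}{10\rho}\qquad(1\le i\le N)$$

are independent, and $X_i^2\le|M_{ia}M_{ib}|^2/(50\rho^2)\le1$. By (6),

$$\mathbb Ee^{X_i}\le1+\mathbb EX_i+\mathbb EX_i^2\le\exp(\mathbb EX_i+\mathbb EX_i^2).$$

By (4), we have $\sum_i(X_i-\mathbb EX_i)=\operatorname{Re}(\zeta\Delta_{ab})/(10\rho)$. Multiplying over $i$ therefore gives

$$\mathbb E\exp\left(\frac{\operatorname{Re}(\zeta\Delta_{ab})}{10\rho}-\frac{v_{ab}}{50\rho^2}\right)\le1.$$

By Markov's inequality, the exponent exceeds $1/(50k\rho)$ with probability at most $e^{-1/(50k\rho)}$. There are $4N^2L^2$ triples $(a,b,\zeta)$. Thus, with probability at least $1-\beta$, all pairs $a,b$ satisfy

$$|\Delta_{ab}|\le|\operatorname{Re}\Delta_{ab}|+|\operatorname{Im}\Delta_{ab}|=\max_\zeta\operatorname{Re}(\zeta\Delta_{ab})\le\frac{v_{ab}}{5\rho}+\frac1{5k}.$$

Summing over $a\in K$ and using (8) and $|K|=k$ gives (7). ∎

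### B. Deterministic Error Bound

**Lemma 2:** *If (7) holds, then (3) holds for all $\mathbf x,\mathbf h',\eta,\hat{\mathbf y}$ and $\hat{\mathbf Z}$ as in Theorem 2.*

*Proof:* Let $\mathbf z=\operatorname{vec}(\mathbf x\mathbf h'^\top)$ and $\mathbf d=\operatorname{vec}(\hat{\mathbf Z})-\mathbf z$. Choose a row support $K$ outside which $\mathbf z$ vanishes. Both $\mathbf x\mathbf h'^\top$ and $\hat{\mathbf Z}$ are feasible, so $\|\mathbf M\mathbf d\|_2\le2\eta$. Minimality gives

$$\|\mathbf z\|_1\ge\|\mathbf z+\mathbf d\|_1\ge\|\mathbf z\|_1-\|\mathbf d_K\|_1+\|\mathbf d_{K^c}\|_1,$$

so $\|\mathbf d\|_1\le2\|\mathbf d_K\|_1$.

Let $\mathbf s$ vanish outside $K$ and satisfy $|s_a|=1$ and $\overline{s_a}d_a=|d_a|$ for $a\in K$. Since $\boldsymbol\Delta$ is Hermitian, (7) gives $\|\boldsymbol\Delta\mathbf s\|_\infty\le2/5$. Consequently $\|\mathbf M\mathbf s\|_2^2=k+\mathbf s^H\boldsymbol\Delta\mathbf s\le7k/5$, and

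$$\tfrac12\|\mathbf d\|_1\le\mathbf s^H\mathbf d=(\mathbf M\mathbf s)^H\mathbf M\mathbf d-(\boldsymbol\Delta\mathbf s)^H\mathbf d\le2\eta\sqrt{7k/5}+\tfrac25\|\mathbf d\|_1.$$

Therefore $\|\mathbf d\|_2\le\|\mathbf d\|_1\le\sqrt{560k}\,\eta\le24\sqrt k\,\eta$. ∎

### C. Proof of Theorem 2 and Corollary 1

*Proof:* The event (7) depends only on $\widetilde{\mathbf U}$, so Lemmas 1 and 2 prove Theorem 2. Since $1/(50LS\rho)=N/(50\mu L^2S^2)$, the hypothesis of Corollary 1 says exactly that $\beta\le\varepsilon$. ∎

### D. Proof of Theorem 1

*Proof:* We compare the constants in the two theorems. Since $\gamma>1$, the denominator in (2) lies in $(0,1/2)$, and $\tau>1$. The right-hand side of (2) is thus at least $24\sqrt{LS}\,\eta$. It remains to show that $\beta\le\alpha$.

The hypothesis on $P$ gives $4^P\ge32k\gamma^2>64N$. Hence the integer $P$ is at least $4$, and $16^P\ge4N^2$. From $P\ge4$ and (6),

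$$\alpha\ge32L^2\exp\Big(-\frac1{40Pk\rho}\Big). \tag{9}$$

Divide by $32L^2$ and raise to the power $q=4P/5\ge1$. Since $32^q=16^P$, we obtain

$$\exp\Big(-\frac1{50k\rho}\Big)\le\frac{\alpha^q}{16^PL^{2q}}\le\frac{\alpha^q}{4N^2L^2}.$$

Thus $\beta\le\alpha^q\le\alpha$, because $\alpha\le1$. ∎

*Remark 1:* The union bounds in Lemmas 4 and 6 of [1] do not count all $L(N-S)$ indices outside the support. Lemma 1 above counts every index, so the stated value of $\alpha$ is valid nevertheless. Our proof even gives the failure probability $\alpha^{4P/5}\le\alpha^3$.

*Remark 2:* Corollary 1 above replaces the auxiliary sample-size statement [1, Corollary 1], which is not correct as printed. For the cyclic shift with $N=20$ and $L=S=1$, the constants there are $C_1\approx1.75$, $C_2=8$ and $C_3\approx0.47$, and its hypotheses hold. However, $\alpha=8Pe^{-C_3/P}>1$ for every $P\ge1$. Theorem 1 does not depend on that statement.

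## V. Conclusions

We proved Du's recovery theorem from a scalar Chernoff estimate and a sign-vector inequality. In the same resampling model, the proof removes the partition assumption, makes the guarantee uniform over sparse inputs, and improves both the error bound and the failure probability.

A coherence argument is enough because the theorem already requires quadratically many observations. Indeed, $\alpha\le1$, inequality (9) and $\rho\ge LS/N$ together force $N\ge40(\ln32)PL^2S^2$. Our argument does not reach the regime, treated in [3] for random Fourier measurements, where $N$ is linear in $LS$ up to logarithms. It also gives no probabilistic guarantee for the original matrix $\mathbf U$ without resampling. Theorem 1 makes no claim in either case.
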